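# Conditional Independence under Local Privacy Constraints: Private Coins, Public Coins, and Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether $X$ and $Y$ are independent given $Z$, when $(X,Y,Z)$ takes values in $[a]\times[b]\times[k]$ and each sample is held by a different player. We determine the number of players needed under local differential privacy, up to logarithmic factors and for all alphabet sizes, for private-coin, public-coin, and sequentially interactive protocols. The three models have different power. For $a=b=k$, their sample complexities grow as $k^{9/2}$, $k^{7/2}$, and $k^3$. Interaction, which does not improve on public coins for identity or independence testing, gives a polynomial saving exactly when $ab$ is polynomially larger than $\sqrt k$. One bit per player and two rounds suffice. The lower bounds for public-coin and interactive protocols use random perturbations that preserve conditional independence and whose directions the protocol cannot find in time.

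## I. Introduction

In the local model of differential privacy (LDP) [13], [18], each player randomizes their sample before sending it to a referee. The cost of a statistical task then depends on how the players coordinate. They may act independently, share a random seed, or react to earlier messages.

For the two basic goodness-of-fit tasks, the value of these resources is understood. Acharya, Canonne, Freitag, Sun, and Tyagi [1] showed that a shared seed reduces the cost of identity and independence testing on a domain of size $D$ from $D^{3/2}$ to $D$. Sequential interaction saves nothing further [2], [6], [9].

This paper treats *conditional* independence, the hypothesis tested when one adjusts for a confounder or learns a graphical model. Its null hypothesis has separate unknown marginals for each value of $Z$, and the players must choose their channels without knowing them. This raises the following question.

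> *How many players does it take to test conditional independence under local privacy, and is a shared seed still as good as interaction?*

We answer the first part up to logarithmic factors in all three models. The answer to the second part is no.

### A. Results and techniques

The task is to distinguish distributions satisfying $X\perp Y\mid Z$ from those at total variation distance more than $\varepsilon$ from all such distributions. The privacy parameter is $\rho\le1$. Put $m=ab$ and

$$N_0=\min\left\{\frac{k^{7/4}m^{1/2}}{\varepsilon^2},\ \frac{k^{12/7}m^{4/7}}{\varepsilon^{16/7}}\right\}.$$

**Table I.** The sample complexity is $\tilde\Theta(N/\rho^2)$, with $N$ as shown.

| | This work | Case $a=b=k$ | Previous work ($k=1$, $a=b$) |
|---|---|---|---|
| Private-coin | $N_{\rm priv}=\dfrac{k^{3/2}m^{3/2}+k^{7/4}m^{3/4}}{\varepsilon^2}$ | $k^{9/2}/\varepsilon^2$ | $m^{3/2}/\varepsilon^2$ |
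| Public-coin | $N_{\rm pub}=\dfrac{k^{3/2}m}{\varepsilon^2}+N_0$ | $k^{7/2}/\varepsilon^2$ | $m/\varepsilon^2$ |
| Interactive | $N_{\rm int}=\dfrac{km+k^{5/3}m^{2/3}}{\varepsilon^2}+N_0$ | $k^{3}/\varepsilon^2$ | $m/\varepsilon^2$ |

The upper bounds are Theorems 1–3, and the lower bounds are Theorem 4. The saving due to interaction is

$$\frac{N_{\rm pub}}{N_{\rm int}}\asymp\min\Big\{\sqrt k,\ \max\big\{1,(m/\sqrt k)^{1/3}\big\}\Big\}.$$

It depends on $a$ and $b$ only through their product, so it is present even when $Y$ is binary. For $m\ge k^2$, two rounds make conditional independence as cheap to test as uniformity on the same domain, up to a logarithmic factor.

The noninteractive protocols estimate a weighted $\ell_2$ measure of dependence. Public coins are used to compress $X$ and $Y$ to one sign each, and to compress $Z$ when many of its values are rare. The interactive protocol first estimates the conditional means of the two signs. Later players report the product of their two *centered* signs. The unknown marginals then enter only through a product of two estimation errors.

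For the lower bounds, we replace the protocol by a sequence of linear queries with Gaussian noise. We then add Gaussian perturbations, called *masks*, along random directions that preserve conditional independence. Integrating out the masks bounds the operator norm of the query matrix, and a martingale argument turns this into a bound on total variation. Against a noninteractive protocol, the mask directions may be far apart. Against an interactive one, they must be too close to tell apart. This difference accounts for the gap between $N_{\rm pub}$ and $N_{\rm int}$. Private-coin protocols need a separate construction, in which a few values of $Z$ cancel what the protocol would learn from the others.

Our lower bounds assume that $\varepsilon$ is below an absolute constant. We leave open the exact logarithmic factors, the regime $\rho>1$, and protocols in which a player speaks more than once.

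### B. Related prior work

Without privacy, Canonne, Diakonikolas, Kane, and Stewart [11] gave a conditional independence tester for all alphabet sizes. They proved it optimal for bounded $a,b$, and for $a=b=k$ at constant distance, where it uses $k^{7/4}$ samples. The three expressions in $N_{\rm pub}$ are the squares of three terms of their upper bound. We borrow their use of a weighted quartic statistic. We also borrow their idea of matching three moments on rare values of $Z$ while frequent values act as noise. Conditional independence testing with a trusted curator is studied in [17].

Locally private independence testing was considered in [14], [20], and settled for $a=b$ in [1]. The product hashing of [1], which is related to the sketch of [15], is the basis of our Lemma 3. We know of no earlier published upper bound for the conditional problem under LDP beyond the $O((km)^2/(\varepsilon\rho)^2)$ obtained by learning the distribution.

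Interaction is known to help in locally private learning [18]. The interactive procedures of [9], [10] improve on protocols that have no shared seed. In [2], interaction is separated from public coins for uniformity testing, but under a specially designed constraint rather than LDP. Our second round uses products of residuals, as in the test of Shah and Peters [19], together with the sketch of [5].

Issartel [16] proves moment-matching lower bounds under LDP, including for sequential interaction. That method requires logarithmically many matching moments, whereas at most three can be matched here.

### C. Organization

Section II defines the models. Section III gives the private-coin, public-coin, and interactive protocols, in that order. Section IV proves the lower bounds. Three technical proofs are in the Appendix.

## II. The setup: local privacy and conditional independence

### A. Notation

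The letters $c,C$ denote positive absolute constants, which may change from line to line. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, $\|\cdot\|_{\rm op}$ is the operator norm, and $\preceq$ is the positive semidefinite order. Matrices are treated as vectors when we take covariances. We write $\mathbf 1$ for an all-ones vector and $e_i$ for a standard basis vector. Throughout, $a,b\ge2$, $k\ge1$, and $\varepsilon,\rho\in(0,1]$.

### B. Local privacy and protocols

A channel $W$ with countable output alphabet is $\rho$-LDP if $W(y\mid\omega)\le e^\rho W(y\mid\omega')$ for all $y,\omega,\omega'$. Each of $n$ players holds an independent sample from $p$ and sends one message through such a channel.

**Definition 1.** A protocol is *private-coin* if the channels are fixed in advance. It is *public-coin* if they may depend on a random seed, known also to the referee. It is *interactive* if each channel may depend on the seed and on all earlier messages.

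Our basic tool is the one-bit Hadamard Response of [4].

**Lemma 1.** *Let $q$ be a distribution on $D$ points and let $\sigma>0$. With $O(D+1/(\sigma\rho)^2)$ players, each sending one bit, a private-coin protocol produces an unbiased estimate $\hat q$ such that*

$$\operatorname{Cov}(\hat q)\preceq\sigma^2I,\qquad \Pr[|\hat q_x-q_x|>t]\le2e^{-t^2/(2\sigma^2)}\quad\text{for all }x\text{ and }t>0.$$

*Proof.* Take a Hadamard matrix $H$ of order between $D$ and $2D$, and assign equally many players to each row. Player $i$, with row $j(i)$ and sample $x$, applies randomized response to the sign $H_{j(i),x}$ and sends the result $B_i$. Let $\vartheta=(e^\rho+1)/(e^\rho-1)=O(1/\rho)$ and $\hat q=(\vartheta/n)\sum_iB_iH_{j(i),\cdot}$. Orthogonality gives unbiasedness and covariance at most $(\vartheta^2/n)I$. The tail bound is Hoeffding's inequality. ∎

We call $\hat q$ a *$\sigma$-histogram*. For a $\pm1$-valued function $\varphi$ of the sample, a $\sigma$-histogram of $(Z,\varphi)$ gives an unbiased estimate of $(\mathbb E[\varphi\,1\{Z=z\}])_z$ with covariance at most $2\sigma^2I$. Different histograms always use disjoint groups of players.

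### C. The testing problem

Write $p_z=p(\cdot,\cdot,z)\in\mathbb R^{a\times b}$ for the *slice* at $z$, and $s_z=\|p_z\|_1$ for its mass. Conditional independence means that every slice has rank at most one. Let $d(p)$ be the total variation distance from $p$ to the set of such distributions. A tester must accept when $d(p)=0$ and reject when $d(p)>\varepsilon$, each with probability at least $2/3$.

For a nonnegative matrix $x$, let $\delta(x)$ be its $\ell_1$ distance to the nonnegative matrices of rank at most one, and let

$$M(x)=(\mathbf 1^Tx\mathbf 1)\,x-(x\mathbf 1)(\mathbf 1^Tx).$$

For a $2\times2$ matrix, $\|M(x)\|_1=4|\det x|$.

**Fact 1.** *With the convention $0/0=0$,*

$$\frac12\sum_z\delta(p_z)\le d(p)\le\frac12\sum_z\frac{\|M(p_z)\|_1}{s_z},\qquad \delta(x)\ge\frac{\|M(x)\|_1}{6\|x\|_1}.$$

*Moreover, $\delta(x)$ is at least the sum of $\delta$ over any disjoint submatrices of $x$.*

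*Proof.* The lower bound on $d(p)$ is immediate. For the upper bound, replace each conditional law by the product of its marginals. Next, $\|M(x)-M(y)\|_1\le2(\|x\|_1+\|y\|_1)\|x-y\|_1$. A nearest nonnegative $y$ of rank at most one has $M(y)=0$ and $\|y\|_1\le2\|x\|_1$, which gives the bound on $\delta(x)$. The last claim holds because taking submatrices does not increase rank. ∎

## III. Locally private conditional independence testing

Each protocol has a parameter $\sigma$. Set $\tau=C\sigma\sqrt{\log(2k)}\ge\sigma$. We choose $C$ so that a $\sigma$-histogram on at most $2k$ points has all errors at most $\tau/2$ with probability $1-10^{-6}$.

One group of players provides a $\sigma$-histogram $\tilde s$ of $Z$, and the referee sets $h_z=\max\{\tilde s_z,\tau\}$. We condition throughout on $\tilde s$ and assume that it has this accuracy. Then

$$\tfrac12\max\{s_z,\tau\}\le h_z\le2\max\{s_z,\tau\}.$$

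For $\mathcal I\subseteq[k]$, define

$$\Phi_{\mathcal I}=\sum_{z\in\mathcal I}\frac{\|M(p_z)\|_2^2}{h_z^2},\qquad \Phi_0=\frac{\varepsilon^2}{16km}\min\left\{1,\frac{\varepsilon^2}{k^2\tau^2}\right\}.$$

**Lemma 2.** *If $d(p)=0$, then $\Phi_{\mathcal I}=0$. If $d(p)>\varepsilon$ and $\mathcal I$ contains every $z$ with $s_z>\varepsilon/(2k)$, then $\Phi_{\mathcal I}\ge\Phi_0$.*

*Proof.* The first claim is clear. For the second, let $d_z=\|M(p_z)\|_1/s_z\le2s_z$. By Fact 1, $\sum_zd_z>2\varepsilon$. Slices with $s_z\le\varepsilon/(2k)$ contribute at most $\varepsilon$ to this sum, so the others satisfy $\sum d_z^2\ge\varepsilon^2/k$. For each of those,

$$\frac{\|M(p_z)\|_2^2}{h_z^2}\ge\frac{d_z^2s_z^2}{mh_z^2}\ge\frac{d_z^2}{16m}\min\left\{1,\frac{\varepsilon^2}{k^2\tau^2}\right\}.\qquad∎$$

We will use two variance bounds.

**Fact 2.** *(i) Let $(U_z)_z$ and $(U'_z)_z$ be independent families of random vectors. Suppose each family has joint covariance at most $2\sigma^2I$, and the means of $U_z,U'_z$ have $\ell_2$ norm at most $2h_z$. Then $(U_z\otimes U'_z/h_z)_z$ has covariance at most $C\sigma^2I$.*

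*(ii) If $F,F'$ are independent with common mean $\bar F$ and covariance $\Sigma$, then $\langle F,F'\rangle$ has mean $\|\bar F\|_2^2$ and variance $2\bar F^T\Sigma\bar F+\operatorname{tr}\Sigma^2$.*

*Proof.* Split each vector into its mean and a centered error. In both parts, the three random terms of the product are uncorrelated. In (i), the product of the errors is a subvector of a tensor product with covariance at most $4\sigma^4I$, and $h_z\ge\sigma$. ∎

### A. Private-coin protocols

The matrix $M(p_z)$ is built from the joint distribution and three of its marginals. We estimate these four objects separately, since summing the joint histogram would give much noisier marginals.

> **Algorithm 1 (Private-coin).**
> 1. Obtain $\sigma$-histograms $\hat s,\hat p,\hat p^X,\hat p^Y$ of $Z$, $(X,Y,Z)$, $(X,Z)$, and $(Y,Z)$.
> 2. Set $F_z=\big(\hat s_z\hat p_z-\hat p^X_z(\hat p^Y_z)^T\big)/h_z$. Obtain an independent copy $F'$ from other players.
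> 3. Reject if $\langle F,F'\rangle>\Phi_0/2$.

**Theorem 1.** *There is a private-coin $\rho$-LDP tester with $O(N_{\rm priv}\log(2k)/\rho^2)$ players, each sending one bit.*

*Proof.* Only the referee uses $h$, so the protocol is noninteractive. By Fact 2, the statistic has mean $\Phi_{[k]}$ and variance at most $C(\sigma^2\Phi_{[k]}+km\sigma^4)$. By Lemma 2 and Chebyshev's inequality, the test is correct once $\Phi_0\ge C\sigma^2\sqrt{km}$. This holds for $\tau^{-2}=CN_{\rm priv}$. ∎

### B. Public-coin protocols

Draw independent uniform $f\in\{\pm1\}^a$ and $g\in\{\pm1\}^b$. Define

$$u_z=f^Tp_z\mathbf 1,\qquad v_z=\mathbf 1^Tp_zg,\qquad w_z=f^Tp_zg,$$

$$D_z=s_zw_z-u_zv_z=f^TM(p_z)g,\qquad \Psi_{\mathcal I}=\sum_{z\in\mathcal I}D_z^2/h_z^2.$$

Each of $s,u,v,w$ has the form $(\mathbb E[\varphi\,1\{Z=z\}])_z$ for a sign $\varphi$. The next lemma shows that these $4k$ numbers retain the dependence.

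**Lemma 3.** *If $\Phi_{\mathcal I}=0$, then $\Psi_{\mathcal I}=0$. In general, $\Pr[\Psi_{\mathcal I}\ge\Phi_{\mathcal I}/2]\ge1/36$.*

*Proof.* For any matrix $M$, we have $\mathbb E(f^TMg)^2=\|M\|_2^2$. Two applications of Khintchine's inequality give $\mathbb E(f^TMg)^4\le9\|M\|_2^4$. Thus $\mathbb E\Psi_{\mathcal I}=\Phi_{\mathcal I}$ and, by Cauchy–Schwarz, $\mathbb E\Psi_{\mathcal I}^2\le9\Phi_{\mathcal I}^2$. Apply the Paley–Zygmund inequality. ∎

Put $F_z=(\hat s_z\hat w_z-\hat u_z\hat v_z)/h_z$ for $z\in\mathcal I$, and let $F'$ be an independent copy. By Fact 2, $\langle F,F'\rangle$ is an unbiased estimate of $\Psi_{\mathcal I}$ with variance at most

$$C(\sigma^2\Psi_{\mathcal I}+|\mathcal I|\sigma^4).\tag{1}$$

When $1/\tau<k$, it pays to hash $Z$ too. The set $\mathcal H=\{z:\tilde s_z>\tau\}$ has at most $2/\tau$ elements. Its complement is handled by the following lemma, proved in the Appendix.

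**Lemma 4.** *Suppose $1\le1/\tau<k$, and fix $f,g$. With public coins and $O(1)$ $\sigma$-histograms on $O(k)$ points, the referee can estimate $\Psi_{[k]\setminus\mathcal H}$ without bias and with variance at most $C\tau^3$. The players need not know $\mathcal H$.*

> **Algorithm 2 (Public-coin).** Run 100 independent trials, and reject if any trial rejects. In each trial:
> 1. Draw $f,g$ from the public seed.
> 2. If $1/\tau\ge k$, estimate $\Psi_{[k]}$ as in (1). Otherwise, use (1) on $\mathcal H$ and Lemma 4 on its complement, and add the results.
> 3. Reject if the estimate exceeds $\Phi_0/4$.

**Theorem 2.** *There is a public-coin $\rho$-LDP tester with $O(N_{\rm pub}\log(2k)/\rho^2)$ players, each sending one bit.*

*Proof.* The estimate has variance at most $C(\tau^2\Psi_{[k]}+\tau^4\min\{k,1/\tau\})$. Suppose that

$$\Phi_0\ge C\tau^2\sqrt{\min\{k,1/\tau\}}.\tag{2}$$

Then a trial distinguishes $\Psi_{[k]}=0$ from $\Psi_{[k]}\ge\Phi_0/2$ with error at most $10^{-3}$. By Lemmas 2 and 3, the overall error is at most $0.1+(35/36)^{100}<0.2$.

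Condition (2) holds if $\tau^{-2}\ge Ck^{3/2}m/\varepsilon^2$ and at least one of

$$\tau^{-4}\ge Ck^{7/2}m/\varepsilon^4,\qquad \tau^{-7/2}\ge Ck^3m/\varepsilon^4$$

holds. So $\tau^{-2}=CN_{\rm pub}$ suffices. ∎

### C. Interactive protocols

The factor $|\mathcal I|$ in (1) is the cost of estimating each slice separately. If the conditional means of $f(X)$ and $g(Y)$ were known, the conditional covariances would be linear in $p$, and random signs could compress all of them into a few numbers. We use a first round to estimate those means. The resulting errors need not be smaller than the signal, because two independent copies let us remove their bias.

If $m<\sqrt k$, then $N_{\rm pub}\asymp N_0\asymp N_{\rm int}$, and Algorithm 2 suffices. So assume $m\ge\sqrt k$, and take $\tau\le\varepsilon/(4k)$. Let $\mathcal I=\{z:\tilde s_z\ge3\varepsilon/(8k)\}$. This set satisfies the hypothesis of Lemma 2, and for $z\in\mathcal I$,

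$$s_z\ge\varepsilon/(4k)\ge\tau,\qquad s_z/2\le h_z\le2s_z.\tag{3}$$

Put $V=k^3\sigma^4/\varepsilon^2$ and $\ell=\ell_0+\lceil V/\sigma^2\rceil$, where $\ell_0$ is a large constant. Note that $\ell=O(k)$.

> **Algorithm 3 (Two rounds).** Run 100 independent trials in parallel, and reject if any trial rejects. In each trial:
> 1. Draw $f,g$. In the first round, obtain independent estimates $\hat s,\hat s',\hat u,\hat v$ of $s,s,u,v$. Define
> $$q(x,y,z)=1\{z\in\mathcal I\}\,\frac{(\hat s_zf(x)-\hat u_z)(\hat s'_zg(y)-\hat v_z)}{h_z^2}.$$
> Define $q'$ in the same way from four further estimates.
> 2. Draw independent uniform $\epsilon^1,\dots,\epsilon^\ell\in\{\pm1\}^k$. In the second round, estimate $\mathbb E_p[\epsilon^j_Zq]$ and $\mathbb E_p[\epsilon^j_Zq']$ for each $j$, with $\lceil C/(\ell\sigma^2\rho^2)\rceil$ players per estimate. A player divides their value by 36, clips it to $[-1,1]$, rounds it without bias to a sign, and applies randomized response. The referee rescales the average.
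> 3. Let $\hat\Lambda$ be the average over $j$ of the product of the two estimates. Reject if $\hat\Lambda>\Phi_0/16$.

**Theorem 3.** *There is a two-round interactive $\rho$-LDP tester with $O(N_{\rm int}\log(2k)/\rho^2)$ players, each sending one bit.*

*Proof.* Except with probability $10^{-3}$, all first-round errors are at most $\tau$. Then $|q|,|q'|\le36$ by (3), so the second-round estimates are unbiased and have variance at most $\ell\sigma^2$. For the analysis, replace these estimates by their exact targets whenever $|q|$ or $|q'|$ exceeds 36 somewhere. This changes the error probability by at most $10^{-3}$.

Fix $f,g$. Let $F_z=\mathbb E_p[q\,1\{Z=z\}]$, and define $F'$ from $q'$. Expanding the product gives, for $z\in\mathcal I$,

$$F_z=\frac{\hat s_z\hat s'_z}{h_z}\cdot\frac{D_z}{s_zh_z}+\frac{s_z}{h_z^2}\Big(\hat s_z\frac{u_z}{s_z}-\hat u_z\Big)\Big(\hat s'_z\frac{v_z}{s_z}-\hat v_z\Big).\tag{4}$$

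The two brackets are independent and centered. Hence $F$ has mean $\bar F_z=s_zD_z/h_z^2$. The quantity $\Lambda=\|\bar F\|_2^2$ is zero under the null, and is always at least $\Psi_{\mathcal I}/4$.

We next bound $\Sigma=\operatorname{Cov}(F)$. By Fact 2(i), the first term of (4) has covariance at most $C\sigma^2\operatorname{diag}(D_z^2/(s_zh_z)^2)$. Since $|D_z|\le2s_z^2$ and $\sigma\le s_z$, this matrix is at most $C\sigma^2I$ and has trace at most $C\Lambda$. Each bracket has covariance at most $4\sigma^2I$, so by (3) the second term has covariance at most $C(\sigma^4k^2/\varepsilon^2)I$. Therefore

$$\Sigma\preceq C\sigma^2I,\qquad\operatorname{tr}\Sigma\le C(\Lambda+V).$$

It follows that $\operatorname{Var}\langle F,F'\rangle\le C\sigma^2(\Lambda+V)$ and $\mathbb E\|F\|_2^2\le C(\Lambda+V)$.

Given the first round, the targets in Step 2 are $\langle\epsilon^j,F\rangle$ and $\langle\epsilon^j,F'\rangle$. So $\hat\Lambda$ has conditional mean $\langle F,F'\rangle$ and conditional variance at most

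$$\frac C\ell\big(\|F\|_2^2+\ell\sigma^2\big)\big(\|F'\|_2^2+\ell\sigma^2\big).$$

Using the independence of $F,F'$ and the bound $V\le\ell\sigma^2$, we get $\mathbb E\hat\Lambda=\Lambda$ and

$$\operatorname{Var}\hat\Lambda\le C\big(\sigma^2\Lambda+\Lambda^2/\ell_0+\ell_0\sigma^4+V\sigma^2\big).$$

A trial thus distinguishes $\Lambda=0$ from $\Lambda\ge\Phi_0/8$ with error $10^{-3}$, provided $\sigma^2\le c\Phi_0$ and $V\sigma^2\le c\Phi_0^2$. Here $\Phi_0=\varepsilon^2/(16km)$, so these conditions read

$$\sigma^{-2}\ge Ckm/\varepsilon^2,\qquad\sigma^{-2}\ge Ck^{5/3}m^{2/3}/\varepsilon^2.$$

Both hold for $\tau^{-2}=CN_{\rm int}$. This choice also gives $\tau\le\varepsilon/(4k)$, because $m\ge\sqrt k$. Lemmas 2 and 3 finish the proof as in Theorem 2. ∎

## IV. Lower bounds

**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $a,b\ge2$, $k\ge1$, $\rho\le1$, and $\varepsilon\le\varepsilon_0$, every $\rho$-LDP conditional independence tester uses*

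$$n\ge\frac{cN}{\rho^2\log^4(km/(\varepsilon\rho))}$$

*players. Here $N$ is $N_{\rm priv}$, $N_{\rm pub}$, or $N_{\rm int}$ for private-coin, public-coin, or interactive protocols, respectively.*

Put $r=m/\sqrt k$ and $r'=m^{3/2}/\sqrt k$. In units of $k^2/\varepsilon^2$, the rates are

$$N_0:\ \min\{r^{1/2},r^{4/7}\varepsilon^{-2/7}\},\qquad N_{\rm priv}:\ r'+\sqrt{r'},$$

$$N_{\rm pub}-N_0:\ r,\qquad N_{\rm int}-N_0:\ r/\sqrt k+r^{2/3}.$$

Section IV-A obtains the terms $r'$ and $r/\sqrt k$. It then suffices to obtain $r$ and $r^{2/3}$ when $r\ge1$, the term $N_0$ when $r\le1$, and $\sqrt{r'}$ when $r'\le1$.

### A. A reduction from uniformity testing

For $D\ge2$ and small $\varepsilon$, testing uniformity on $[D]$ needs $\Omega(D^{3/2}/(\varepsilon\rho)^2)$ players with private coins [3], and $\Omega(D/(\varepsilon\rho)^2)$ players with interaction [2], [6]. We adapt the block reduction of [1].

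Pairing up rows and columns gives $D=k\lfloor a/2\rfloor\lfloor b/2\rfloor\ge km/9$ disjoint $2\times2$ blocks. A player with a sample $i\sim q$ flips a fair coin. On heads, they choose a random diagonal cell of block $i$. On tails, they choose a random off-diagonal cell of a uniformly random block. Block $i$ of the resulting distribution is

$$\frac14\begin{pmatrix}q_i&1/D\\1/D&q_i\end{pmatrix}.$$

If $q$ is uniform, then $d(p)=0$. In general, Fact 1 gives $d(p)\ge\frac1{24}\sum_i|q_i-1/D|$. This proves the lower bounds $\Omega((km)^{3/2}/(\varepsilon\rho)^2)$ and $\Omega(km/(\varepsilon\rho)^2)$. When $D=1$, they follow from the two-point bound $\Omega(1/(\varepsilon\rho)^2)$ of [13].

This proves Theorem 4 for bounded $k$, so we now assume that $k$ exceeds a large constant. We may also assume $n\le(km/(\varepsilon\rho))^2$.

### B. Gaussian queries and masks

Set

$$S=C_0\varepsilon/k\le1/(4k),\qquad K=\lceil C_1\log(km/(\varepsilon\rho))\rceil,$$

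where $C_0$ and then $C_1$ are chosen large.

Changing $k$ by one affects only constants. We therefore add a slice containing a single cell $\omega_0$, which absorbs any unused mass, and work with nonnegative vectors $p\in\mathbb R^{a\times b\times k}$ of mass at most one. A pair of priors is *valid* if, with probability at least $0.98$ each, the first gives such a vector with $\sum_z\delta(p_z)=0$, and the second gives such a vector with $\sum_z\delta(p_z)>2\varepsilon$.

**Definition 2.** A *scheme* makes $T$ queries to a real vector $p$. Query $A_t$ is a function of a seed and the earlier answers. Its answer is $O_t=\langle A_t,p\rangle+\xi_t$, with independent standard Gaussians $\xi_t$. Let $A$ be the matrix with rows $A_t$. The scheme is a *$\sigma$-scheme* if $\|Ay\|_2\le\|y\|_1/\sigma$ always holds for all $y$. It is *nonadaptive* if $A$ depends only on the seed. The *transcript* consists of the seed and the answers.

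**Lemma 5.** *Suppose a tester with $n$ players exists, and $\sigma^{-2}\ge4n\rho^2K^2$. Then there is a $\sigma$-scheme whose transcript laws under any valid pair of priors are at total variation distance at least $1/4$. For a public-coin tester, the scheme is nonadaptive. For a private-coin tester, in addition, the rows of $A$ are independent, $T\ge n$, and all entries have magnitude at most $1/(\sigma\sqrt T)$.*

The proof is in the Appendix. Write $\zeta=S^2/\sigma^2$. If every $\sigma$-scheme of the relevant type has distance below $1/4$ on some valid pair, Lemma 5 gives

$$n\ge\frac{c\,\zeta}{K^2}\cdot\frac{k^2}{\varepsilon^2\rho^2}.\tag{5}$$

For a scheme run on $x$, the likelihood ratio of $x+y$ to $x$ is

$$L(y)=\exp\big(\langle\xi,Ay\rangle-\tfrac12\|Ay\|_2^2\big).$$

Suppose $x$ consists of independent parts $x_i$, all drawn from $\mu_0$ or all drawn from $\mu_1$. We call $\mu_0,\mu_1$ *signal priors* if they are finitely supported and each gives mass at least $1/2$ to zero. Let $\nu=\mu_1-\mu_0$ and

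$$g_i=\int yL(y)\,\nu(dy),$$

where $y$ is placed in part $i$. Let $G$ be an upper bound on $\sum_i\mathbb E_x\|g_i\|_2^2$ that holds for every $x$ and every $\sigma$-scheme.

**Lemma 6.** *If a $\sigma$-scheme always has $\|A\|_{\rm op}^2\le\lambda$, then its transcript laws under the two signal priors are at distance at most $2\sqrt{\lambda G}$.*

*Proof.* Fix an event $E$, and draw the parts from $\mu_u=(1-u)\mu_0+u\mu_1$. The product rule gives

$$\frac d{du}\Pr[E]=\frac{\mathbb E[1_EW]}{\mu_u(\{0\})},\qquad W=\sum_{i:\,x_i=0}\int L(y)\,\nu(dy),$$

with $y$ again placed in part $i$. It suffices to show that $\mathbb E_xW^2\le\lambda G$ for every $x$.

Realize the $\xi_t$ as the unit increments of a Brownian motion $\mathsf B$, and put $A(s)=A_{\lceil s\rceil}$. Then $L(y)$ is the terminal value of a square-integrable martingale with $dL_s(y)=L_s(y)\langle A(s),y\rangle\,d\mathsf B_s$. Define $W_s$ and $g(s)=(1\{x_i=0\}g_i(s))_i$ using $L_s$ in place of $L$. Then $W_0=0$ and $dW_s=\langle g(s),A(s)\rangle\,d\mathsf B_s$.

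The process $g(s)$ is a martingale, and $A(s)$ is known at time $s$. Itô's isometry and conditional Jensen give

$$\mathbb E_xW^2=\int_0^T\mathbb E_x\langle g(s),A(s)\rangle^2ds\le\int_0^T\mathbb E_x\langle g(T),A(s)\rangle^2ds=\mathbb E_x\|Ag(T)\|_2^2\le\lambda G.\qquad∎$$

We will bound $G$ using derivatives of $L$.

**Lemma 7.** *For a $\sigma$-scheme, $\|y\|_1\le\sigma$, and $j\le4$,*

$$\big(\mathbb E_x|\partial_{d_1}\cdots\partial_{d_j}L(y)|^2\big)^{1/2}\le C\prod_{i\le j}\frac{\|d_i\|_1}{\sigma}.$$

*Proof.* For real $y'$, we have $\mathbb EL(y')^2=\mathbb E[L(2y')e^{\|Ay'\|_2^2}]\le e^{\|y'\|_1^2/\sigma^2}$. The entire extension of $L$ satisfies $|L(y'+\mathrm iy'')|=L(y')e^{\|Ay''\|_2^2/2}$. Hence $\mathbb E|L(y+\sum_it_id_i)|^2\le C$ whenever the complex numbers $t_i$ satisfy $|t_i|=\sigma/\|d_i\|_1$. Apply Cauchy's integral formula and Minkowski's inequality. ∎

A $\sigma$-scheme can have $\|A\|_{\rm op}^2$ as large as $km/\sigma^2$. Masks let us replace this by a much smaller number. Draw i.i.d. labels $\theta_z$ from a set of size at most $m+1$, and i.i.d. standard Gaussians $\gamma_z$. The labels, the Gaussians, and the signal $x$ are independent. Set

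$$p_z=p^0(\theta_z)+\chi(\theta_z)\,x_z+\gamma_z\,v(\theta_z),\tag{6}$$

where $p^0(\theta),v(\theta)$ are $a\times b$ matrices and $\chi(\theta)\in\{0,1\}$.

**Lemma 8 (Masking).** *Suppose that $\|v(\theta)\|_1\le\sigma/K^{3/2}$ for all $\theta$, and that $\mathbb E[v(\theta)v(\theta)^T]\succeq\kappa I_m$. Consider a $\sigma$-scheme, and suppose that either*

1. *the scheme is nonadaptive, or*
2. *for every possible $x_z$, changing $\theta$ changes $p^0(\theta)+\chi(\theta)x_z$ by at most $\sigma/K$ in $\ell_1$.*

*Then the transcript laws for (6) under the two signal priors are at distance at most $0.01+4\sqrt{G/\kappa}$.*

The proof is in the Appendix. It uses the following form of the matrix Chernoff bound, which we also need for private coins.

**Fact 3.** *Let $X_i$ be independent $D\times D$ matrices with $0\preceq X_i\preceq RI$, and let $\Sigma=\sum_i\mathbb EX_i$. With probability at least $1-2De^{-K/8}$,*

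$$\Sigma\preceq2\sum_iX_i+KRI\qquad\text{and}\qquad\sum_iX_i\preceq2\Sigma+KRI.$$

*Proof.* Add $K$ deterministic summands $RI$, and conjugate by $(\Sigma+KRI)^{-1/2}$. The summands now have norm at most $1/K$, and their sum has mean $I$. By [22, Theorem 1.1], its eigenvalues lie in $[1/2,2]$ with the stated probability. ∎

### C. Public-coin and interactive protocols

Put $\eta=\sigma/(3K)$. With probability at least $0.999$, all $|\gamma_z|$ are at most $\sqrt K$. We assume this when checking validity.

**1) Large alphabets: $r\ge1$.** We use two choices of parameters:

$$\text{nonadaptive:}\quad\zeta=\frac r{K^2},\ \ t=\frac12;\qquad\qquad\text{adaptive:}\quad\zeta=\frac{r^{2/3}}{K^2},\ \ t=\frac\eta{2S}.$$

In both cases $\zeta\ge K^{-2}$, so $\eta\le S/3$ and $t\le1/2$.

The label $\theta_z=(i,j)$ is uniform on $[a]\times[b]$. Let $q_j=(1-t)\mathbf 1/b+te_j$, and set

$$p_z=\Big(\frac Sa\mathbf 1+\eta\Big(1+\frac{\gamma_z}{\sqrt K}\Big)e_i\Big)q_j^T+x_z.$$

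The parts of the signal are the individual cells. Under $\mu_0$, each cell is zero. Under $\mu_1$, it is $0,h,-h$ with probabilities $\frac12,\frac14,\frac14$, where $h=S/(2m)$.

*Validity.* The first term of $p_z$ has rank one and entries at least $h$. So $p_z$ is nonnegative, and its mass is at most $3S$. Fix the labels and Gaussians, and consider a $2\times2$ block of the first term, with largest entry $y$. Under $\mu_1$, with probability $1/32$, the signal is $h$ at the opposite corner and zero on the other three cells. The perturbed block then has determinant of magnitude $hy$ and mass at most $5y$, so its $\delta$ is at least $2h/15$. There are at least $km/9$ independent blocks. Thus $\sum_z\delta(p_z)\ge ckS>2\varepsilon$ with probability $0.99$, for large $C_0$.

*Indistinguishability.* Here $v(i,j)=(\eta/\sqrt K)e_iq_j^T$. Since $\mathbb E[q_jq_j^T]\succeq(t^2/b)I$, we may take

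$$\kappa=\frac{\eta^2t^2}{Km}.$$

Changing the label changes $p^0$ by at most $2St+2\eta$. For the adaptive choice of $t$ this equals $\sigma/K$, so Lemma 8 applies in both cases.

For a cell $\omega$, we have $g_\omega=\frac h4(L(he_\omega)-L(-he_\omega))$. Since $\zeta\le m$, we have $h\le\sigma$, and Lemma 7 allows $G=Ckmh^4/\sigma^2$. Therefore

$$\frac G\kappa\le\frac{CK^3\zeta^2}{r^2t^2}.$$

This is at most $CK^3\zeta^2/r^2$ in the nonadaptive case, and at most $CK^5\zeta^3/r^2$ in the adaptive case. Both are at most $C/K$, so the distance is below $1/4$. Inequality (5) gives the term $r$ for public coins and the term $r^{2/3}$ for interaction.

**2) Small alphabets: $r\le1$.** Take

$$\zeta=\frac{\min\{r^{1/2},r^{4/7}\varepsilon^{-2/7}\}}{9K^2},\qquad\beta=\frac12\min\Big\{1,\frac1{k\sigma}\Big\}.$$

Then $S\le\eta$. For independent uniform $\alpha\in\{\pm1\}^a$ and $\alpha'\in\{\pm1\}^b$, define row and column perturbations

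$$U=\frac S{2m}\alpha\mathbf 1^T,\qquad U'=\frac S{2m}\mathbf 1\alpha'^T.$$

Adding either one to a constant matrix leaves its rank at most one. Adding both typically does not. The parts of the signal are now the slices, with priors

$$\mu_0=\tfrac12\mathcal L(0)+\tfrac14\mathcal L(U)+\tfrac14\mathcal L(U'),\qquad\mu_1=\tfrac34\mathcal L(0)+\tfrac14\mathcal L(U+U'),\tag{7}$$

where $\mathcal L$ denotes the law. Their difference is a convolution:

$$\nu=\tfrac14\big(\mathcal L(U)-\mathcal L(0)\big)*\big(\mathcal L(U')-\mathcal L(0)\big).\tag{8}$$

With probability $1-\beta$, the label is $0$ and $p_z=(S/m)\mathbf 1\mathbf 1^T+x_z$. Otherwise, the label is a uniform cell $(i,j)$ and $p_z=\eta(1+\gamma_z/\sqrt K)e_ie_j^T$.

*Validity.* All slices are nonnegative, and under $\mu_0$ all have rank at most one. Slices with label $0$ have total mass at most $2kS\le1/2$. Each other slice has mass at most $2\eta$, and $2\eta\beta k\le1/(3K)$. By Markov's inequality, their total mass is at most $1/2$ except with probability $1/K$.

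When a slice with label $0$ has $x_z=U+U'$, each of its $2\times2$ blocks equals $\frac Sm\left(\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right)$, up to permutations, with probability $1/4$. So under $\mu_1$, the independent variables $1\{\theta_z=0\}\delta(p_z)\in[0,2S]$ have mean at least $cS$. Their sum exceeds $2\varepsilon$ with probability $0.99$.

*Indistinguishability.* Condition 2 of Lemma 8 holds because $2S+\eta\le\sigma/K$ and $2\eta\le\sigma/K$. We may take $\kappa=\beta\eta^2/(Km)$.

To bound $G$, let $d_i=\frac S{2m}e_i\mathbf 1^T$ and $d'_j=\frac S{2m}\mathbf 1e_j^T$. Their $\ell_1$ norms are $S/(2a)$ and $S/(2b)$. For a smooth function $\psi$,

$$\frac{\psi(y+d)+\psi(y-d)}2-\psi(y)=\frac12\int_{-1}^1(1-|s|)\,\partial_d^2\psi(y+sd)\,ds.$$

Introduce the signs one at a time in each factor of (8). This gives

$$\int\psi\,d\nu=\frac1{16}\sum_{i,j}\mathbb E\,\partial_{d_i}^2\partial_{d'_j}^2\psi(y_{ij}),$$

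where the random matrices $y_{ij}$ do not depend on $\psi$ and have entries of magnitude at most $S/m$. For $\psi(y)=yL(y)$, the derivative is

$$y\,\partial_{d_i}^2\partial_{d'_j}^2L+2d_i\,\partial_{d_i}\partial_{d'_j}^2L+2d'_j\,\partial_{d_i}^2\partial_{d'_j}L.$$

In a fixed entry, the second term is nonzero for only one $i$, and the third for only one $j$. By Lemma 7, each entry of $g_z$ has root mean square at most

$$\frac{CS}m\left(ab\,\frac{\zeta^2}{a^2b^2}+b\,\frac{\zeta^{3/2}}{ab^2}+a\,\frac{\zeta^{3/2}}{a^2b}\right)\le\frac{CS\zeta^{3/2}}{m^2}.$$

So we may take $G=CkS^2\zeta^3/m^3$. Since $1/\beta\le C(1+\varepsilon/\sqrt\zeta)$,

$$\frac G\kappa\le\frac{CK^3\zeta^4}{\beta r^2}\le\frac{CK^3(\zeta^4+\varepsilon\zeta^{7/2})}{r^2}\le\frac C{K^4}.$$

Inequality (5) gives the term $N_0$ for interactive protocols, and hence for public-coin protocols.

### D. Private-coin protocols

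Assume $r'\le1$, and take $\zeta=c_1\sqrt{r'}/K^2$ for a small constant $c_1$. We use the priors (7) again, with two changes that depend on the law of the queries. The vectors $\alpha,\alpha'$ are drawn from poorly measured subspaces. A few *compensating* slices then cancel the information gained by pooling different values of $Z$.

*Step 1: Subspaces.* We describe the construction for rows, and use the same one for columns. Let $A'$ be the matrix of the map $u\mapsto A\,(u_z\mathbf 1^T/b)_z$ on $(\mathbb R^a)^k$, and let $Q=(\mathbb EA'^TA')^{1/2}$.

The entries of $A'$ have magnitude at most $1/(\sigma\sqrt T)$. By Section IV-A, $T\ge n\ge km$ when $\varepsilon_0$ is small. So the rows of $A'$ are independent and have norm at most $1/\sigma$. By Fact 3, with probability $0.999$,

$$\|A'u\|_2^2\le2\|Qu\|_2^2+K\sigma^{-2}\|u\|_2^2\quad\text{for all }u.\tag{9}$$

On slice $z$, the form $\|Qu\|_2^2$ has trace at most $a/\sigma^2$. Its restriction to $\mathbf 1^\perp$ therefore has fewer than $a/4$ eigenvalues above $4/\sigma^2$. Hence there is a subspace $E_z\subseteq\mathbf 1^\perp$ of dimension at least $a/4$ such that the restriction $Q_z$ of $Q$ to $E_z$ has norm at most $2/\sigma$.

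*Step 2: Compensation.* Let $\beta=1/(16K)$. Independently make each slice a row compensator with probability $\beta$, a column compensator with probability $\beta$, and a signal slice otherwise. Let $Q_{\rm comp}$ and $Q_{\rm sig}$ concatenate the maps $Q_z$ over the row compensators and the signal slices, respectively.

By Fact 3 and Markov's inequality, we can fix an assignment with at most $4\beta k$ compensators such that

$$Q_{\rm sig}Q_{\rm sig}^T\preceq\frac4\beta\big(Q_{\rm comp}Q_{\rm comp}^T+K\sigma^{-2}I\big),$$

and such that the analogous bound holds for columns. Whenever $PP^T\preceq t^2P'P'^T$, one can write $P=P'J$ with $\|J\|_{\rm op}\le t$, by using the pseudoinverse of $P'$. Thus

$$Q_{\rm sig}=Q_{\rm comp}B+\sqrt K\sigma^{-1}B',\qquad\|B\|_{\rm op},\|B'\|_{\rm op}\le2/\sqrt\beta.$$

Given $u$ with $u_z\in E_z$ on the signal slices, extend it to $\bar u$ by placing $-Bu$ on the row compensators and zero elsewhere. Then $Q\bar u=\sqrt K\sigma^{-1}B'u$, and (9) gives

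$$\|A'\bar u\|_2^2\le CK^2\sigma^{-2}\|u\|_2^2.\tag{10}$$

*Step 3: Priors.* Let $\alpha_z$ be a standard Gaussian on $E_z$, conditioned to lie in $[-1,1]^a$. We need two properties.

First, translating a symmetric convex set cannot increase its centered Gaussian measure [7]. Completing the square then gives

$$\mathbb Ee^{\langle y,\alpha_z\rangle}\le e^{\|y\|_2^2/2}.\tag{11}$$

Second, the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [21]. So the conditioning event has probability at least $2^{-a}$. Before conditioning, a Chernoff bound shows that the squared norm is at most $ca$ with probability at most $e^a(1+2/c)^{-a/8}\le4^{-a}$, for small $c$. Hence $\|\alpha_z\|_1\ge\|\alpha_z\|_2^2\ge ca$ with probability at least $1/2$.

Define $\alpha'_z$ in the same way for columns. A signal slice is $(S/m)\mathbf 1\mathbf 1^T+x_z$, with $x_z$ drawn from (7) using these vectors. Write

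$$x_z=u_z\mathbf 1^T/b+\mathbf 1u_z'^T/a,$$

where $u_z$ is $0$ or $S\alpha_z/(2a)$, and $u'_z$ is $0$ or $S\alpha'_z/(2b)$. A row compensator is

$$p_z=\Big(\frac K{ka}\mathbf 1-(Bu)_z\Big)\frac{\mathbf 1^T}b,$$

and column compensators are defined symmetrically.

By (11), each entry of $Bu$ is sub-Gaussian with parameter at most $4\sqrt KS/a$. With probability $0.999$, all entries have magnitude at most $4KS/a\le K/(ka)$. The compensators are then nonnegative and of rank one. Each has mass $K/k$, so the total mass of $p$ is at most $1/2$.

Under $\mu_0$, every signal slice has rank one. When both perturbations are present, $M(p_z)=-S^2\alpha_z\alpha_z'^T/(4m)$. So under $\mu_1$, each of at least $k/2$ signal slices independently has $\delta(p_z)\ge cS$ with probability at least $1/16$. The priors are therefore valid.

*Step 4: Indistinguishability.* Condition on a query matrix satisfying (9) and its column analogue. By (10), the answers consist of a known shift, standard Gaussian noise, and a linear image of $(u,u')$ under a map of squared norm at most $\lambda=CK^2/\sigma^2$. They can be generated from the observation $\sqrt\lambda\,(u,u')+\mathcal N(0,I)$ by applying a contraction and adding independent noise.

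That observation is independent across slices. Under $\mu_0$, its density on a slice is at least half the standard Gaussian density. View $\nu$ as a signed measure on the pairs $(u_z,u'_z)$. By (8), the chi-square divergence on one slice is at most

$$2\iint e^{\lambda\langle y,y'\rangle}\nu(dy)\nu(dy')=\frac18\Big(\mathbb Ee^{\frac{\lambda S^2}{4a^2}\langle\alpha_z,\tilde\alpha_z\rangle}-1\Big)\Big(\mathbb Ee^{\frac{\lambda S^2}{4b^2}\langle\alpha'_z,\tilde\alpha'_z\rangle}-1\Big),$$

where tildes denote independent copies.

We have $\lambda S^2=Cc_1\sqrt{r'}\le1$. By (11), the two factors are at most $(\lambda S^2)^2/a^3$ and $(\lambda S^2)^2/b^3$. The total Kullback–Leibler divergence is thus at most $k(\lambda S^2)^4/m^3\le Cc_1^4$. For small $c_1$, Pinsker's inequality puts the distance below $1/4$. Inequality (5) gives the term $\sqrt{r'}$, which completes the proof of Theorem 4. ∎

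## Appendix

### Proof of Lemma 4

For $z\notin\mathcal H$, we have $h_z=\tau$ and $s_z\le2\tau$. Expanding $D_z^2$ gives three monomials of degree four. It therefore suffices to estimate $\sum_{z\notin\mathcal H}\prod_{i=1}^4y^i_z$ without bias and with variance $C\tau^7$, where $y^i_z=\mathbb E[\varphi_i1\{Z=z\}]$ for signs $\varphi_i$.

We use four correlated count sketches [12]. Let $B=\lceil4/\tau\rceil$. Draw a uniformly random map $\pi:[k]\to[B]$ and independent uniform $\epsilon^1,\epsilon^2,\epsilon^3\in\{\pm1\}^k$. Put $\epsilon^4_z=\epsilon^1_z\epsilon^2_z\epsilon^3_z$. A $\sigma$-histogram of $(\pi(Z),\epsilon^i_Z\varphi_i)$ gives an unbiased estimate $\hat t^i$ of

$$t^i_j=\sum_{z:\,\pi(z)=j}\epsilon^i_zy^i_z,$$

with covariance at most $2\sigma^2I$. Let $\mathcal J=[B]\setminus\pi(\mathcal H)$, so that $|\mathcal J|\ge B/2$. The referee outputs

$$\frac B{|\mathcal J|}\sum_{j\in\mathcal J}\prod_{i=1}^4\hat t^i_j.$$

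Condition on the restriction of $\pi$ to $\mathcal H$. Let $\lambda_j$ be the total mass of the slices outside $\mathcal H$ that are sent to $j$. Then $\lambda_j/(2\tau)$ is a sum of independent $[0,1]$-valued variables with total mean at most one, so $\mathbb E\lambda_j^8\le C\tau^8$. We average over the three remaining sources of randomness in turn.

1. Given $\pi$ and the signs, expand the product in the four independent histogram errors. The terms are uncorrelated, and the variance is at most $4\sum_j(\lambda_j^2+2\sigma^2)^4$. The mean is obtained by replacing $\hat t$ with $t$.
2. Given $\pi$, the products $\prod_it^i_j$ are independent across $j$, and are bounded by $\lambda_j^4$ for $j\in\mathcal J$. They contribute variance at most $4\sum_j\lambda_j^8$. Also, $\mathbb E\prod_i\epsilon^i_{z_i}$ is one if all $z_i$ agree and zero otherwise. So the mean becomes $\frac B{|\mathcal J|}\sum_{z\notin\mathcal H}1\{\pi(z)\in\mathcal J\}\prod_iy^i_z$.
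3. Over $\pi$, this last expression is unbiased, with variance at most $2\sum_{z\notin\mathcal H}s_z^8\le C\tau^7$.

The total variance is at most $CB\tau^8+C\tau^7\le C\tau^7$. ∎

### Proof of Lemma 5

We simulate each message by rejection sampling, following an idea of Bassily and Smith [8]. For the current channel $W$ and a possible message $y$, put

$$q_y(\omega)=\frac{W(y\mid\omega)}{W(y\mid\omega_0)}-1.$$

Then $q_y(\omega_0)=0$ and $|q_y|\le2\rho$. The message has law $W(y\mid\omega_0)(1+\langle q_y,p\rangle)$, and the second factor lies in $[1/e,e]$.

Draw $K$ independent candidates from $W(\cdot\mid\omega_0)$. For each candidate $y$, query $\sqrt Kq_y$. Given the answer $O$, accept $y$ with probability $(1+O/\sqrt K)/3$, clipped to $[0,1]$. Output the first accepted candidate, or the first candidate if none is accepted.

The interval $[1/e,e]$ is at distance more than $1/4$ from both $0$ and $3$. So the acceptance probability of $y$ is within $e^{-K/32}$ of $(1+\langle q_y,p\rangle)/3$. With that exact probability, each candidate is accepted with probability $1/3$, and an accepted candidate has the correct law. The whole simulation therefore has error at most $n(Ke^{-K/32}+(2/3)^K)\le0.01$.

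Running the referee on the simulated messages separates any valid pair by at least $1/3-0.06>1/4$. There are $T=nK$ queries, with entries of magnitude at most $2\rho\sqrt K\le1/(\sigma\sqrt T)$, so this is a $\sigma$-scheme. If the channels do not depend on earlier messages, neither do the queries. If the channels are fixed, the queries are independent. ∎

### Proof of Lemma 8

Let $A_z$ be the columns of $A$ belonging to slice $z$. Let $V$ be the matrix with columns $A_zv(\theta_z)$.

*Step 1: The masks dominate the queries.* We claim that, under either signal prior, with probability at least $0.995$,

$$AA^T\preceq\frac4\kappa(I+VV^T).\tag{12}$$

Let $\pi$ be the law of a label. Let $\pi_z$ be the conditional law of $\theta_z$ given the transcript and $\theta_1,\dots,\theta_{z-1}$. We first show that, with probability $0.999$,

$$\pi_z(\theta)\ge\pi(\theta)/2\quad\text{for all }z,\theta.\tag{13}$$

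For a nonadaptive scheme, condition only on the seed in place of the transcript, throughout this step. Then $\pi_z=\pi$ and there is nothing to prove.

Now assume condition 2. If $\mathsf P_p$ denotes the transcript law on input $p$, the exponential martingale identity gives

$$\mathbb E_p\Big(\frac{d\mathsf P_p}{d\mathsf P_{p'}}\Big)^K\le\exp\Big(\frac{K(K+1)\|p-p'\|_1^2}{2\sigma^2}\Big).$$

Fix $\theta_1,\dots,\theta_{z-1}$. Let $\mathsf P$ be the resulting transcript law, and let $\mathsf Q$ be the law when also $\theta_z=\theta$. Couple the two inputs by using the same signal, Gaussians, and other labels. They then differ by at most $(\sigma/K)(1+2|\gamma_z|/\sqrt K)$ in $\ell_1$. Joint convexity of $(u,u')\mapsto u^{K+1}/u'^K$ gives

$$\mathbb E_{\mathsf P}\Big(\frac{d\mathsf P}{d\mathsf Q}\Big)^K\le\mathbb E\exp\big((1+2|\gamma_z|/\sqrt K)^2\big)\le C.$$

By Bayes' rule, $\pi_z(\theta)/\pi(\theta)=d\mathsf Q/d\mathsf P$. This ratio is below $1/2$ with probability at most $C2^{-K}$. A union bound over at most $k(m+1)$ pairs proves (13).

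Next, condition on the transcript, which fixes $A$, and reveal the labels in order. We construct thinned labels $\theta'_z$ that may be blank. If $\pi_z\ge\pi/2$, keep $\theta_z$ with probability $\pi(\theta_z)/(2\pi_z(\theta_z))$, and otherwise record a blank. If $\pi_z\ge\pi/2$ fails, record a fresh draw from $\pi$ or a blank, each with probability $1/2$.

In both cases, given the past, $\theta'_z$ equals $\theta$ with probability $\pi(\theta)/2$. So the thinned labels are independent given the transcript. On the event (13), each of them is blank or equals the true label.

Let $X_z=A_zv(\theta'_z)v(\theta'_z)^TA_z^T$, with $X_z=0$ for a blank. Then $X_z\preceq I/K$ and $\sum_z\mathbb EX_z\succeq(\kappa/2)AA^T$. On (13), we have $\sum_zX_z\preceq VV^T$. Fact 3, in dimension $T$, now gives $(\kappa/2)AA^T\preceq2VV^T+I$ with the required probability. Here we use $T=nK$, as in Lemma 5, to bound $2Te^{-K/8}$. This proves (12).

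*Step 2: Integrating out the masks.* The labels have the same law under both hypotheses, and revealing them can only increase the distance. Fix the labels and the seed, and write (6) as $p=p^0+\chi x+(\gamma_zv(\theta_z))_z$.

At a fixed answer vector $O$, the matrices $A$ and $V$ are fixed. Integrating the likelihood over $\gamma$ shows that the density at $O$ equals the density of $\mathcal N(A(p^0+\chi x),\,I+VV^T)$ at that point.

Let $I+VV^T=\Gamma\Gamma^T$ be the Cholesky factorization, and set

$$\tilde O=\Gamma^{-1}(O-Ap^0),\qquad\tilde A=\Gamma^{-1}A\chi.$$

The first $t$ rows of the lower triangular matrix $\Gamma^{-1}$ depend only on $A_1,\dots,A_t$, and hence only on $O_1,\dots,O_{t-1}$. So $O\mapsto\tilde O$ is a triangular bijection. Changing variables one coordinate at a time shows that $\tilde O$ has density

$$\prod_t(2\pi)^{-1/2}\exp\big(-\tfrac12(\tilde O_t-\langle\tilde A_t,x\rangle)^2\big).$$

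Thus $\tilde O$ is the answer vector of a scheme run on $x$. It is a $\sigma$-scheme because $\|\Gamma^{-1}\|_{\rm op}\le1$. On the event (12), it has $\|\tilde A\|_{\rm op}^2\le4/\kappa$.

Stop this scheme just before the first query that would violate the last bound, and make all remaining queries zero. Averaged over the labels, this changes each transcript law by at most $0.005$. Lemma 6 applies to the stopped scheme with $\lambda=4/\kappa$, and gives the stated bound. ∎
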